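\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\def\a{\mathbf{a}}
\def\cc{\mathbf{c}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\A{\mathbf{A}}
\def\real{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Local Sparse Coding: Delaunay Recovery via One Affine Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a two-step proof of the main theorem behind the $\mathrm{K}$-Deep
Simplex method of Tasissa, Tankala, Murphy and Ba. The theorem says that, among
all ways of writing a point as a convex combination of landmarks, a weighted
$\ell_1$ penalty and a weighted $\ell_0$ penalty both select the Delaunay
simplex containing the point. We read the empty sphere condition as an affine
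lower bound on the weights of the $\ell_1$ penalty, and we average that bound.
The objective is never rewritten, and no lifting to a higher dimension or
duality theorem is used. The argument also covers points on the boundary of a
simplex, and it determines exactly when the penalized form of the program
recovers the simplex.
\end{abstract}

\section{Introduction}

Consider landmarks $\a_1,\dots,\a_m\in\real^d$ and a data point $\y$ in their
convex hull. When $m>d+1$, there are typically many probability vectors $\x$
with $\y=\sum_i x_i\a_i$. Sparse coding asks for one with few nonzero entries,
and manifold learning asks that these entries belong to landmarks near $\y$. The
$\mathrm{K}$-Deep Simplex (KDS) method of \citet{kds} pursues both aims by
charging each landmark its squared distance to $\y$. With
$\A=[\a_1,\dots,\a_m]$, the coding step is
\begin{equation}\label{eq:program}
\min_{\x\in\Delta^m}\ \sum_{i=1}^m x_i\|\a_i-\y\|^2
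\quad\text{s.t.}\quad \A\x=\y .
\end{equation}
The main theorem of that paper (Theorem 2 there) states that the solution is
supported on the vertices of the Delaunay simplex containing $\y$. Theorem 1
there gives the same conclusion for a weighted $\ell_0$ program, so the two
programs are equivalent. This note simplifies the proof.

\subsection{Contributions}

We prove both statements, including uniqueness, in Theorem \ref{thm:main}. The
proof has no lemmas. Beyond the definitions, it uses only that an affine
function commutes with averages. Theorem \ref{thm:penalized} applies the same
inequality to the penalized program that KDS solves in practice.

\textbf{Differences from prior work}: The shortest earlier proofs that we know
first transform the objective by a variance identity. They then solve the
transformed problem, either on a lifted polytope or by comparing two solutions.
We bound the objective term by term as it stands, so the first stage disappears
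and the second becomes one inequality. Those proofs were already short, and
what we offer is the removal of steps, not a new geometric fact. The affine
function that we use is implicit in them, as Section \ref{sec:related} explains.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\Delta^m$ for the set of
nonnegative vectors in $\real^m$ whose entries sum to $1$. The support of $\x$
is $\supp(\x)=\{i:x_i\ne0\}$, and $\|\x\|_0$ is its size. A vector $\x$ is
\emph{feasible} if $\x\in\Delta^m$ and $\A\x=\y$. The landmarks are distinct and
affinely span $\real^d$.

\section{Proposed Method: An Affine Lower Bound}

If the cost of landmark $\a_i$ were $h(\a_i)$ for an affine function $h$, every
feasible $\x$ would have the same total cost, namely $h(\y)$. So it is enough to
find an affine function that equals the true cost at the vertices of a simplex
containing $\y$ and is smaller at all other landmarks. The equation of an empty
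sphere supplies one.

For example, take $d=1$ and $y=0$, and let $p<0<q$ be consecutive landmarks.
Every landmark satisfies $(a_i-p)(a_i-q)\ge0$, that is,
$a_i^2\ge(p+q)a_i-pq$. Averaging gives $\sum_i x_ia_i^2\ge-pq$ for feasible
$\x$, with equality exactly when $\x$ uses only $p$ and $q$. The proof in
$\real^d$ is no longer than this.

\section{Related Works}\label{sec:related}

\subsection{Proofs of Delaunay recovery}

The link between \eqref{eq:program} and Delaunay triangulations goes back to
\citet{rajan}. Two of the three approaches in Table \ref{tab:proofs} begin with
the variance identity
\begin{equation}\label{eq:variance}
\sum_i x_i\|\a_i-\y\|^2=\sum_i x_i\|\a_i-\z\|^2-\|\y-\z\|^2
\qquad(\x\text{ feasible},\ \z\in\real^d).
\end{equation}
The lifting proof takes $\z=\mathbf 0$ and interprets the sum on the right as a
height in the convex hull of the points $(\a_i,\|\a_i\|^2)$. The lower faces of
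this hull project to Delaunay simplices \citep{es}. See \citet{opocher} for a
recent presentation. \citet{kds} prove \eqref{eq:variance} as their Lemma 2,
take $\z$ to be the circumcenter, and apply it once to a competitor and once to
the candidate solution. \citet{mmt} extend that proof to boundary points by
running it over all simplices that contain $\y$. The third approach is through
linear programming duality \citep{pw,fukuda}.

In the language of these works, our affine function is the supporting plane of
the lifting proof when the paraboloid has its vertex at $\y$. It is also an
optimal dual solution, and evaluating its average explicitly would give back
\eqref{eq:variance} at the circumcenter. Our proof needs none of these
identifications.

\begin{table}[ht]
\centering
\caption{Approaches to Delaunay recovery.}\label{tab:proofs}
\smallskip
\begin{tabular}{l|l|l}
Work & Preparation & Source of optimality\\ \hline
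\citet{rajan} & Identity \eqref{eq:variance}, lifting & Lower hull in $\real^{d+1}$\\
\citet{pw} & Dual linear program & Optimal basis criterion\\
\citet{kds} & Identity \eqref{eq:variance}, used twice & Comparison of two solutions\\
This note & Equation of the sphere & One average\\ \hline
\end{tabular}
\end{table}

\subsection{Variance bounds}

The objective in \eqref{eq:program} is the variance of a random landmark with
mean $\y$. Averaging a quadratic inequality is a familiar way to bound a
variance from \emph{above}. The example in Section 2 is the standard proof of
the inequality of \citet{bd} with the sign reversed, and
\citet[equation (2.3)]{lm} argue in this way with an enclosing sphere in
$\real^d$. We use the same device with an empty sphere.

\section{Theoretical analysis}

\subsection{Sparse coding}

We recall the setting of \citet{kds} and then prove the theorem.

\begin{definition}
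Let $T$ index $d+1$ affinely independent landmarks. Their convex hull $\sigma$
is a $d$-simplex, and the sphere through them is its circumsphere. For
$\y\in\sigma$, the barycentric vector of $\y$ is the unique feasible $\x$ with
$\supp(\x)\subseteq T$. Its support is all of $T$ exactly when $\y$ is interior
to $\sigma$.
\end{definition}

\begin{definition}
A triangulation is a family of such simplices that covers the convex hull of the
landmarks, any two being disjoint or meeting in a common face. It is Delaunay if
no landmark lies strictly inside the circumsphere of any of its simplices.
\end{definition}

\paragraph{Model for atoms and data}
The landmarks have a unique Delaunay triangulation, and $\y$ lies in one of its
simplices $\sigma$, with index set $T$, circumcenter $\cc$ and circumradius $R$.
\citet{kds} identify uniqueness with general position, meaning that no $d+2$
landmarks lie on a sphere. Hence
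\begin{equation}\label{eq:empty}
\|\a_i-\cc\|^2\ge R^2\quad\text{for all }i,
\qquad\text{with equality exactly for }i\in T .
\end{equation}
This is the only property of the model that we use. Appendix \ref{app} shows
that it also follows from uniqueness without general position.

\begin{definition}
The weighted $\ell_1$ and weighted $\ell_0$ penalties of $\x\in\Delta^m$ are
\[
\ell_{w,1}(\x)=\sum_{i=1}^m x_i\|\a_i-\y\|^2,
\qquad
\ell_{w,0}(\x)=\frac{1}{\|\x\|_0}\sum_{i\in\supp(\x)}\|\a_i-\cc\|^2 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let the landmarks have a unique Delaunay triangulation, and let $\y$ lie in its
$d$-simplex $\sigma$. The barycentric vector $\x^*$ of $\y$ is the unique
feasible minimizer of $\ell_{w,1}$, and also of $\ell_{w,0}$. In particular, if
$\y$ is interior to $\sigma$, the nonzero entries of the minimizer correspond
exactly to the vertices of $\sigma$.
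\end{theorem}

\begin{proof}
The function $h(\z)=\|\z-\y\|^2-\|\z-\cc\|^2+R^2$ is affine, since the quadratic
terms cancel. By \eqref{eq:empty}, $\|\a_i-\y\|^2\ge h(\a_i)$, with equality
exactly for $i\in T$. Averaging with weights $\x\in\Delta^m$ gives
\begin{equation}\label{eq:key}
\ell_{w,1}(\x)\ \ge\ \sum_i x_ih(\a_i)\ =\ h(\A\x),
\qquad\text{with equality exactly when }\supp(\x)\subseteq T .
\end{equation}
For feasible $\x$ the right side is the constant $h(\y)$, and $\x^*$ is the only
feasible vector supported in $T$. So $\x^*$ is the unique minimizer of
$\ell_{w,1}$.

Averaging \eqref{eq:empty} uniformly over $\supp(\x)$ gives
$\ell_{w,0}(\x)\ge R^2$ with the same equality case, and hence the same unique
minimizer.
\end{proof}

\noindent\textbf{Remarks}: If the Delaunay triangulation is not unique, replace
$T$ in \eqref{eq:empty} and \eqref{eq:key} by the indices of all landmarks on
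the circumsphere of $\sigma$. The same proof shows that the minimizers are
exactly the feasible vectors supported on that sphere.

For interior $\y$, no other affine bound would work. Suppose that $g$ is affine,
that $g(\a_i)\le\|\a_i-\y\|^2$ for all $i$, and that $g(\y)=\ell_{w,1}(\x^*)$.
Then the nonnegative terms $x_i^*(\|\a_i-\y\|^2-g(\a_i))$ sum to zero. So $g$
agrees with $h$ at all $d+1$ vertices of $\sigma$, and $g=h$.

\subsection{Penalized sparse coding}

The KDS algorithm replaces the constraint $\A\x=\y$ by a quadratic loss. For
$\lambda>0$, it solves
\begin{equation}\label{eq:penalized}
\min_{\x\in\Delta^m}\ F(\x),\qquad
F(\x)=\tfrac12\|\A\x-\y\|^2+\lambda\,\ell_{w,1}(\x).
\end{equation}
\citet[Theorem 2]{mmt} show that \eqref{eq:penalized} recovers $\sigma$ for small
$\lambda$. They combine the exact theorem, the identity \eqref{eq:variance} and
an estimate of the residual. The program is also known as penalized synthetic
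control, and its Delaunay structure is studied by \citet{al} and \citet{as}.
Since \eqref{eq:key} holds on all of $\Delta^m$, it applies to
\eqref{eq:penalized} directly. We include the result to illustrate the method
and claim no priority for it.

\begin{theorem}\label{thm:penalized}
In the setting of Theorem \ref{thm:main}, let $\y_\lambda=\y+2\lambda(\y-\cc)$.
If $\y_\lambda\in\sigma$, the barycentric vector of $\y_\lambda$ is the unique
solution of \eqref{eq:penalized}. Moreover, \eqref{eq:penalized} has a solution
with support $T$ if and only if $\y_\lambda$ is interior to $\sigma$.
\end{theorem}

\begin{proof}
The gradient of $h$ is $2(\cc-\y)$. Applying \eqref{eq:key} and completing the
square,
\[
F(\x)\ \ge\ \tfrac12\|\A\x-\y\|^2+\lambda h(\A\x)
\ =\ \tfrac12\|\A\x-\y_\lambda\|^2+C,
\]
where $C$ does not depend on $\x$, and equality holds exactly when
$\supp(\x)\subseteq T$. If $\y_\lambda\in\sigma$, the lower bound $C$ is
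therefore attained by the barycentric vector of $\y_\lambda$ and by no other
vector. Its support is $T$ when $\y_\lambda$ is interior. Conversely, if a
solution $\x$ has support $T$, then $\A\x$ is an interior point of $\sigma$ that
minimizes $\|\z-\y_\lambda\|^2$ over $\z\in\sigma$. This forces
$\A\x=\y_\lambda$.
\end{proof}

\section{Conclusion}

The empty sphere condition says that the weights of the KDS penalty lie above an
affine function and touch it only at the vertices of the Delaunay simplex.
Averaging this statement proves the recovery theorem, with uniqueness, at
interior and boundary points alike. Completing a square then treats the
penalized program.

\appendix
\section{Uniqueness without general position}\label{app}

Taken literally, having a unique Delaunay triangulation is weaker than being in
general position. The following standard fact shows that Theorem \ref{thm:main}
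holds under this weaker hypothesis too. It is not needed for the model of
\citet{kds}. The proof is the usual perturbation of heights from the theory of
regular triangulations \citep{drs}. We quote one result, a consequence of the
termination of the simplex method \citep{bland}: a feasible, bounded linear
program in standard form with linearly independent equality constraints has a
feasible basis whose reduced costs are all nonnegative.

\begin{proposition}
If the landmarks have exactly one Delaunay triangulation, then each of its
simplices satisfies \eqref{eq:empty}.
\end{proposition}

\begin{proof}
Let $U$ range over the index sets of $d+1$ affinely independent landmarks. For
$\w\in\real^m$, let $g_U^{\w}$ be the affine function equal to $w_i$ at $\a_i$
for $i\in U$. For $i\notin U$, put $s_{U,i}(\w)=w_i-g_U^{\w}(\a_i)$, a nonzero
linear form in $\w$. At $\w^0=(\|\a_i\|^2)_{i=1}^m$ we have
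$s_{U,i}(\w^0)=\|\a_i-\cc_U\|^2-R_U^2$, where $\cc_U$ and $R_U$ are the
circumcenter and circumradius of the simplex indexed by $U$.

Suppose that \eqref{eq:empty} fails for a Delaunay simplex with index set $T$.
Then $s_{T,j}(\w^0)=0$ for some $j\notin T$. There are finitely many forms, so
we can choose $\w$ near $\w^0$ such that $s_{T,j}(\w)<0$, no form vanishes at
$\w$, and every form that is negative at $\w^0$ is negative at $\w$. Let
$\mathcal D$ consist of the sets $U$ with $s_{U,i}(\w)>0$ for all $i\notin U$.
Then $T\notin\mathcal D$. Each $U\in\mathcal D$ has $s_{U,i}(\w^0)\ge0$ for all
$i\notin U$, so no landmark is strictly inside its circumsphere. It remains to
show that $\mathcal D$ defines a triangulation, since this contradicts
uniqueness.

Let $\z$ be in the convex hull of the landmarks, and minimize $\sum_iw_ix_i$
over $\x\in\Delta^m$ with $\A\x=\z$. The reduced costs of a basis $U$ are the
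numbers $s_{U,i}(\w)$. By the quoted result, $\z$ lies in the simplex of some
$U\in\mathcal D$, so these simplices cover the convex hull. For every
$U\in\mathcal D$ whose simplex contains $\z$, averaging
$w_i\ge g_U^{\w}(\a_i)$ as in \eqref{eq:key} shows that the barycentric vector
of $\z$ in that simplex is the unique minimizer. If $\z$ lies in the simplices
of both $U$ and $U'$, this minimizer is therefore supported in $U\cap U'$. Hence
two simplices that meet do so in the common face indexed by $U\cap U'$.
\end{proof}

\end{document}
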